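# STDP and homeostatic plasticity turn any smooth periodic stimulus into an almost global attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in theoretical neuroscience is whether synaptic plasticity can make a recurrent network replay what it has been shown. Galtier and Wainrib showed that a combination of spike-timing dependent plasticity (STDP) and homeostatic plasticity approximates a gradient descent when the input is slow. We remove the slowness assumption, and we prove the replay property that this descent was meant to produce. Any smooth periodic stimulus, delivered to a large network through a fixed random pathway, is stored as an exponentially stable limit cycle which attracts Lebesgue-almost every initial state. On this cycle the recurrent current reproduces the input, smoothed only by the STDP window, with arbitrarily small relative error up to a constant baseline. No noise, error feedback or assumption on the system generating the stimulus is needed. The result holds for the original rule over a long range of training times, and for all large training times if a weak weight decay is added.

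## 1 Introduction

A network has learned a temporal pattern when it can produce the pattern after the stimulus is gone. This requires more than a good fit during training. The fit constrains the vector field of the network along one curve, whereas replay depends on the vector field around that curve, and spontaneous replay depends on it everywhere.

In machine learning, recurrent networks are routinely trained to generate periodic signals (Jaeger and Haas, 2004; Sussillo and Abbott, 2009), but the stability of the result is delicate. Rivkind and Barak (2017) study it locally by mean-field methods. Hart et al. (2020) prove that suitable readout weights exist when the target system is structurally stable. Saqib and Padoan (2026) show that, already for linear reservoirs, an exact fit leaves the transverse modes undetermined and possibly unstable.

In neuroscience, STDP has long been related to a time derivative of the postsynaptic activity (Xie and Seung, 2000). Galtier and Wainrib (2013) combined it with a homeostatic term. Their main result is that, for slow learning and slow inputs, this rule approximates the gradient descent of a distance between the vector fields of the input and of the network. They use one neuron per input coordinate and assume that the input solves an autonomous differential equation. Replay is illustrated numerically. Galtier et al. (2014) extended the batch method to hidden neurons and noisy signals. Rules derived from adaptive control come with Lyapunov arguments for the tracking error while an error feedback is acting (Gilra and Gerstner, 2017; Alemi et al., 2018). Recently, Fournier et al. (2026) found, by dynamical mean-field theory and simulations, that Hebbian plasticity can imprint a limit cycle under a sinusoidal drive. Its period differs from that of the drive, and richer stimuli are left open.

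This paper strengthens the result of Galtier and Wainrib in two steps. First, their rule is an exact online gradient descent, up to a total derivative, at every input speed (Theorem 1). Second, and this is the main result, the learned network has a limit cycle which replays the stimulus and attracts almost every initial state (Theorem 2). The stimulus may be fast, scalar or self-intersecting. It reaches the network through a high-dimensional projection, a possibility mentioned by Galtier and Wainrib. We know of no earlier almost global replay theorem for a plasticity rule and arbitrary periodic stimuli.

The proof shows that the rule builds a feedback inhibition which turns the network into a softmax memory. Such memories are familiar for static patterns (Ramsauer et al., 2021), and related dense memories store discrete sequences (Chaudhry et al., 2023). We borrow delay coordinates from Takens (1981), positive random features from Choromanski et al. (2021; see also Hoover et al., 2024), and the density criterion for almost global attraction from Rantzer (2001).

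Section 2 introduces the quantity being minimized. Section 3 describes the biological rule and the input pathway. Section 4 establishes four technical results and combines them into the main theorem.

## 2 Theoretical learning rule for inputs of any speed

### 2.1 Set-up

Without input, the activity $v\in\mathbb R^n$ follows

$$\dot v=-lv+WS(v),\qquad l>0. \tag{1}$$

The sigmoid $S$ acts entrywise. It is bounded, increasing and $C^1$, with $S(x)\to0$ and $e^{-x}S'(x)\to1$ as $x\to-\infty$. The logistic function is an example. It follows that $S>0$, that $e^{-x}S(x)$ is bounded, and that $e^bS(x-b)\to e^x$ locally in $C^1$ as $b\to\infty$.

During learning the network receives a continuous $\tau$-periodic input $u$. We write $\langle\cdot\rangle$ for the mean over a period, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let

$$g_\alpha(t)=\alpha e^{-\alpha t}1_{t\ge0},\qquad \Sigma_\gamma(t)=\tfrac\gamma2e^{-\gamma|t|},$$

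where $1/\gamma$ is the width of the STDP window, and set

$$\bar v=u*g_l,\qquad y=S(\bar v),\qquad C=\langle yy^\top\rangle .$$

The largest eigenvalue of $C$ is denoted by $\chi$, and the smallest nonzero one by $\chi_-$.

### 2.2 Gradient descent learning rule

For $\lambda\ge0$, consider

$$H(W)=\tfrac12\big\langle|Wy-l\,u*\Sigma_\gamma|^2\big\rangle+\tfrac\lambda2\|W\|_F^2. \tag{2}$$

The target $l\,u*\Sigma_\gamma$ equals $(\dot{\bar v}+l\bar v)*\Sigma_\gamma$. Replacing $\bar v$ and $\bar v*\Sigma_\gamma$ by $u$ and taking $\lambda=0$ gives $\frac12\langle|WS(u)-lu-\dot u|^2\rangle$, which is the relative entropy of Galtier and Wainrib divided by $\tau$. This replacement is their slow-input approximation, and we never make it. The gradient descent of (2) at rate $\epsilon$ is

$$\dot{\overline W}=\epsilon\Big(l\big\langle(u*\Sigma_\gamma)y^\top\big\rangle-\overline W(C+\lambda)\Big). \tag{3}$$

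Minimizing $H$ does not by itself give replay. For example, with a scalar stimulus and a single neuron, (1) has no nonconstant periodic solution for any $W$.

## 3 The biological learning rule

### 3.1 Mathematical description

The learning system is

$$\dot v=-lv+WS(v)+u,\qquad \dot W=\epsilon\Big(\underbrace{\delta[\bar v,y]}_{\text{STDP}}-\underbrace{Wyy^\top}_{\text{homeostasis}}-\lambda W\Big), \tag{4}$$

where

$$\delta[\bar v,y]=\tfrac{\gamma+l}2\,\bar v\,(y*g_\gamma)^\top-\tfrac{\gamma-l}2\,(\bar v*g_\gamma)\,y^\top .$$

For $\lambda=0$ this is exactly the rule of Galtier and Wainrib. We assume that the input has been present, with bounded activity, at all negative times, and that plasticity starts at time $0$. As those authors observed, convolving the first equation with $g_l$ gives $\bar v=lv-(WS(v))*g_l$. The rule therefore uses only variables of the network.

### 3.2 An exact gradient descent

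**Theorem 1.** *Let $\epsilon>0$ and $\lambda\ge0$ be arbitrary.*

1. *There is a periodic matrix function $M$ such that $\delta[\bar v,y]=l(u*\Sigma_\gamma)y^\top-\dot M$. Thus, up to a total derivative, (4) descends the instantaneous version of (2).*
2. *Every solution $W(t)$ converges exponentially to a $\tau$-periodic solution.*
3. *Put $Y=\max|y|^2$, $B=\max\|\delta[\bar v,y]\|_F$ and $\Theta=\min\{1/\lambda,\,(1+\epsilon\tau Y)^2/\chi_-\}$. If $W(0)=\overline W(0)=0$, then*

$$\sup_{t\ge0}\|W(t)-\overline W(t)\|_F\le2\epsilon\tau B(1+Y\Theta)^2 .$$

Parts 2 and 3 use the classical methods of persistent excitation (Anderson, 1977) and averaging (Sanders and Verhulst, 1985).

*Proof.* 1. Let $v^-=\bar v*g_\gamma$ and $v^+=\bar v*g_\gamma(-\,\cdot)$. Then $\dot v^-=\gamma(\bar v-v^-)$, $\dot v^+=\gamma(v^+-\bar v)$ and $\bar v*\Sigma_\gamma=(v^++v^-)/2$. Consequently

$$l\,u*\Sigma_\gamma=\tfrac{\gamma+l}2v^+-\tfrac{\gamma-l}2v^-,\qquad \tfrac d{dt}\big[v^+(y*g_\gamma)^\top\big]=\gamma\big[v^+y^\top-\bar v(y*g_\gamma)^\top\big].$$

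Take $M=\frac{\gamma+l}{2\gamma}v^+(y*g_\gamma)^\top$.

2. Let $\dot E=-\epsilon Eyy^\top$, with the rows of $E$ in the range of $C$. Then $\frac d{dt}\|E\|_F^2=-2\epsilon|Ey|^2$, and

$$E(t_0)y(t)=E(t)y(t)+\epsilon\int_{t_0}^tE(t')y(t')\,\big(y(t')\cdot y(t)\big)\,dt'.$$

Taking norms in $L^2(t_0,t_0+\tau)$ gives

$$\tau\chi_-\|E(t_0)\|_F^2\le(1+\epsilon\tau Y)^2\int_{t_0}^{t_0+\tau}|Ey|^2 .$$

So each period multiplies $\|E\|_F$ by at most $1-\epsilon\tau\chi_-/(1+\epsilon\tau Y)^2$. The decay term adds a factor $e^{-\epsilon\lambda t}$. On matrices with rows in the range of $C$, the period map of (4) is therefore an affine contraction, and the norm of the propagator has time integral at most $\Theta/\epsilon$. The complementary part of $W$ is simply multiplied by $e^{-\epsilon\lambda t}$.

3. Let $M_1$ and $M_2$ be the primitives of $\delta-\langle\delta\rangle$ and $yy^\top-C$ that vanish at $0$. They are periodic, with $\|M_1\|_F\le\tau B$ and $\|M_2\|\le\tau Y$. By part 1 the constant term in (3) is $\epsilon\langle\delta\rangle$, so $\|\overline W\|_F\le B\Theta$ and $\|\dot{\overline W}\|_F\le\epsilon B$. The matrix $E=W-\overline W-\epsilon(M_1-\overline WM_2)$ vanishes at $0$ and satisfies

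$$\dot E=-\epsilon E(yy^\top+\lambda)-\epsilon^2(M_1-\overline WM_2)(yy^\top+\lambda)+\epsilon\dot{\overline W}M_2 .$$

All rows lie in the range of $C$, and $\lambda\Theta\le1$. Hence $\|E\|_F\le\epsilon\tau B[(1+Y\Theta)^2+Y\Theta]$. Adding $\epsilon\|M_1-\overline WM_2\|_F\le\epsilon\tau B(1+Y\Theta)$ gives the claim. ∎

### 3.3 The input pathway

From now on the stimulus is an arbitrary nonconstant $C^\infty$ periodic function $s:\mathbb R\to\mathbb R^d$, and $\tau$ is its minimal period.

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral $1$. For an integer $m$, the recent history of the stimulus is sampled into the vector

$$h(t)=\Big(\sqrt{\varphi(j/m)/m}\;\,s(t-j/\sqrt m)\Big)_{1\le j\le m}\in\mathbb R^{md}.$$

Let $p_1,p_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^{md}$, and let $P$ have rows $p_1,\dots,p_n$. The input is

$$u(t)=mP\,h(t)-b\mathbf 1,\qquad \mathbf 1=(1,\dots,1)^\top. \tag{5}$$

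Each neuron thus receives a random mixture of delayed copies of the stimulus, together with a constant inhibition $b$ which keeps its rate low. Neither the delays nor the weights are adapted to the waveform or to its period. After learning, $W$ is frozen and the whole input, including $b$, is removed.

For $n>md$ the matrix $[P,\mathbf 1]$ almost surely has full column rank. We fix a readout $R$ with $mRP=I$ and $R\mathbf 1=0$. It depends only on the pathway, and $Ru=h$.

## 4 Link between learning and spontaneous replay

We run (4) from $W(0)=0$ for a time $T$ and write $W=W(T)$. We fix an arbitrary exponent $N\ge1$ and assume

$$1\le\chi\min\{\epsilon T,\,1/\lambda\}\le m^N. \tag{6}$$

For the original rule, $\lambda=0$, this allows training times ranging over a factor $m^N$. For $\chi m^{-N}\le\lambda\le\chi$ it allows every $T\ge1/(\epsilon\chi)$.

Parameters are chosen in the following order: $m$ large, an auxiliary tolerance $\eta\le m^{-2}$ small, $n$ large, $b\ge m$ large, and $\epsilon$ small. Each threshold may depend on the preceding choices, and the last three on the draw of $(p_i)$. None depends on $\lambda$ or $T$. The lemmas hold almost surely in this regime. Constants in $O(\cdot)$ depend only on $s,l,\gamma,S,\varphi,N$. Constants in $O_m(\cdot)$ may also depend on $m$.

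### 4.1 Four technical results

#### 4.1.1 The pathway embeds the stimulus

Let $x=h*g_l$. Write $\nu_k=2\pi k/\tau$, let $s_k$ be the Fourier coefficients of $s$, and put

$$x_k=\frac{l\,s_k}{l+\mathrm i\nu_k},\qquad \Gamma(\theta)=\sum_k|x_k|^2e^{\mathrm i\nu_k\theta}.$$

We write $\approx$ when a difference is $O(m^{-J})$ in $C^J$ for every fixed $J$.

**Lemma 1.** *There is a real symmetric matrix $0<D\le I$ such that the curve $c=D^{1/2}x$ satisfies*

$$D^{-1/2}x*\Sigma_\gamma\approx c,\qquad x(\theta)\cdot x(\theta')\approx\Gamma(\theta-\theta'),\qquad |c|^2\approx\mathrm{const},\qquad c^\top Dc\approx\mathrm{const}. \tag{7}$$

*The curve and each of its derivatives are $O(1)$. For some $\sigma_0>0$ independent of $m$, all $\phi$ and all $|\theta|\le\tau/2$,*

$$|c(\phi+\theta)-c(\phi)|^2\ge2\sigma_0\theta^2,\qquad \sigma_0\theta^2\le\Gamma(0)-\Gamma(\theta)\le O(\theta^2).$$

*Proof.* We have $x(t)=\sum_ke^{\mathrm i\nu_kt}\,e_k\otimes x_k$, where $e_k\in\mathbb C^m$ has entries $\sqrt{\varphi(j/m)/m}\,e^{-\mathrm i\nu_kj/\sqrt m}$. With $\hat\varphi(\nu)=\int\varphi(t)e^{-2\pi\mathrm i\nu t}dt$, Poisson summation gives

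$$e_{k'}^*e_k=\sum_{j\in\mathbb Z}\hat\varphi\big(jm+(k-k')\sqrt m/\tau\big).$$

Since $\hat\varphi$ decays rapidly, this equals $1_{k=k'}+O(m^{-J})$ for every $J$ when $|k|,|k'|\le m^{1/4}$.

Let $E$ be the matrix with columns $e_k$, $|k|\le m^{1/4}$. The columns $\tilde e_k$ of $E(E^*E)^{-1/2}$ are orthonormal, with $\tilde e_k\approx e_k$ and $\tilde e_{-k}=\overline{\tilde e_k}$. As $s$ is smooth,

$$x(t)\approx\sum_{|k|\le m^{1/4}}e^{\mathrm i\nu_kt}\,\tilde e_k\otimes x_k .$$

Let $D$ act on $\tilde e_k\otimes\mathbb C^d$ as multiplication by $\gamma^2/(\gamma^2+\nu_k^2)$, which is the Fourier multiplier of $\Sigma_\gamma$. Let it be the identity on the orthogonal complement of these spaces. Then $D$ is real and $\|D^{-1}\|=O(m^{1/2})$. The relations (7) and the upper bounds follow from the last display.

Because $\tau$ is the minimal period, some finite set of indices $k$ with $s_k\ne0$ has greatest common divisor $1$. The sum of $|e^{\mathrm i\nu_k\theta}-1|^2$ over this set vanishes on $[-\tau/2,\tau/2]$ only at $0$, where its second derivative is positive. This gives both lower bounds, since the error in $\approx$ is small in $C^1$. ∎

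#### 4.1.2 The learned connectivity

The basic computation is the following. Almost surely, as $b\to\infty$ and then $n\to\infty$,

$$\frac{e^{2b}}n\,y(\theta)\cdot S\big(mP\zeta-(b+q)\mathbf 1\big)\longrightarrow\exp\Big(\frac{m^2}2|x(\theta)+\zeta|^2-q\Big). \tag{8}$$

The convergence is uniform in $\theta$ and locally uniform in $(\zeta,q)$, together with the first derivatives in $(\zeta,q)$. Indeed, the limit in $b$ is $\frac1n\sum_ie^{mp_i\cdot(x(\theta)+\zeta)-q}$. The random function $e^{mp_i\cdot(\cdot)}$ has an integrable $C^1$ norm on every ball, so the strong law of large numbers in that separable Banach space applies. On any compact set fixed in terms of $m$, our order of parameters therefore makes the relative error in (8) as small as we wish.

Define the injective linear map $\Lambda(\xi,\beta)=mPD^{1/2}\xi-b\beta\mathbf 1$ on $\mathbb R^{md}\times\mathbb R$.

**Lemma 2.** *We have $\log(\chi e^{2b}/n)=O_m(1)$. There are $\psi\in[1/3,1]$ and continuous periodic functions $\omega$ (scalar) and $a$ such that*

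$$W=\frac\psi\chi\big\langle\omega\,\Lambda(a,l)\,y^\top\big\rangle,\qquad \omega=1+O(m^{-2}),\qquad a=\dot c+lc+O(m^{-2}). \tag{9}$$

*Proof.* The target is $l\,u*\Sigma_\gamma=\Lambda Z$, where $Z=(lD^{-1/2}h*\Sigma_\gamma,\;l)$. Since $lh=\dot x+lx$, (7) gives $Z\approx(\dot c+lc,\;l)$.

Let $K$ be the integral operator on periodic functions with kernel $y(\theta)\cdot y(\theta')/\chi$ with respect to $d\theta'/\tau$. On $L^2$ it is self-adjoint and nonnegative, with norm $1$. Moreover $\langle Zy^\top\rangle C=\chi\langle(KZ)y^\top\rangle$. Solving (3) thus gives

$$\overline W(T)=\frac1\chi\Lambda\big\langle(F(K)Z)\,y^\top\big\rangle,\qquad F(\kappa)=\int_0^{\epsilon\chi T}e^{-t(\kappa+\lambda/\chi)}\,dt .$$

Set $\psi=F(1)$. By (6), $\psi\in[1/3,1]$ and $0\le F\le m^N$ on $[0,1]$. Also $|F'(\kappa)|\le\kappa^{-2}$.

*Comparison with a convolution.* Let $K_0$ be the convolution with $k_0=e^{m^2\Gamma}/\langle e^{m^2\Gamma}\rangle$, which has norm $1$. By (7) and (8),

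$$y(\theta)\cdot y(\theta')=ne^{-2b}e^{m^2\Gamma(0)}\langle e^{m^2\Gamma}\rangle\,k_0(\theta-\theta')\,\big(1+O(m^{-4N-4})\big).$$

The norm of an operator with positive kernel is monotone in the kernel. Hence $\chi$ equals the prefactor of $k_0$, with the same relative error, which proves the first claim. It also follows that $K$ has kernel $k_0(\theta-\theta')(1+O(m^{-4N-4}))$.

By Lemma 1, $k_0(\theta)\le O(m)e^{-\sigma_0m^2\theta^2}$ for $|\theta|\le\tau/2$. The function $k_0$ is even and positive definite, because $\Gamma$ is. Its Fourier coefficients therefore satisfy $0\le\kappa_k\le1$ and $1-\kappa_k=O(k^2/m^2)$. So $|F(\kappa_k)-\psi|$ is $O(k^2/m^2)$ for $|k|\le\sqrt m$, and at most $m^N$ otherwise. The Fourier coefficients of $Z$ decay faster than any power, uniformly in $m$. Thus $F(K_0)Z=\psi Z+O(m^{-2})$ in the supremum norm.

Both $K$ and $K_0$ map $L^2$ to $L^\infty$ with norm $O(m)$. The identity $e^{-tK}=I-K\int_0^te^{-t'K}dt'$ then bounds the norm of $e^{-tK}$ on $L^\infty$ by $O(m)(1+t)$, and likewise for $K_0$. Duhamel's formula gives

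$$\|e^{-tK}-e^{-tK_0}\|_{L^\infty\to L^\infty}\le O(m^{-4N-2})(1+t)^3 .$$

By (6), $\int_0^{\epsilon\chi T}(1+t)^3e^{-t\lambda/\chi}dt=O(m^{4N})$. Therefore $F(K)Z=\psi Z+O(m^{-2})$.

*Return to the online rule.* The columns of $E=W(T)-\overline W(T)$ lie in the range of $\Lambda$, and its rows lie in the range of $C$. With pseudo-inverses, $E=\Lambda\langle(\Lambda^+EC^+y)\,y^\top\rangle$. By Theorem 1, $\chi|\Lambda^+EC^+y|\le m^{-2}$ for small $\epsilon$, uniformly in $\lambda$ and $T$. So $W=\frac\psi\chi\Lambda\langle\tilde Zy^\top\rangle$ with $\tilde Z=Z+O(m^{-2})$. Writing $\tilde Z=\omega\,(a,l)$ gives (9). ∎

#### 4.1.3 Learned inhibition normalizes the activity

Write a state as $v=\Lambda(\xi,\beta)+z$, with $z$ orthogonal to the range of $\Lambda$. By (9), the free network (1) is exactly

$$\dot\xi=-l\xi+\mu\,\mathcal G,\qquad \dot\beta=l(\mu-\beta),\qquad \dot z=-lz, \tag{10}$$

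where

$$\mu=\frac\psi\chi\big\langle\omega\;y\cdot S(v)\big\rangle>0,\qquad \mathcal G=\frac{\langle a\,\omega\;y\cdot S(v)\rangle}{\langle\omega\;y\cdot S(v)\rangle}.$$

Fix a constant $A=O(1)$ bounding $|a|$ and $l(|c|+1)$, and let $\mathcal B=\{|\xi|\le3A/l\}$. Since $\mathcal G$ is an average of $a$ with positive weights, $|\mathcal G|\le A$ everywhere.

To identify the limits of $\mu$ and $\mathcal G$, put $Q=|x|^2+|c|^2$ and observe that

$$|x(\theta)+D^{1/2}\xi|^2=Q(\theta)+\xi^\top(D+I)\xi-|\xi-c(\theta)|^2. \tag{11}$$

By (7), $\tilde\omega=\omega\,e^{m^2(Q-Q(0))/2}$ is $1+O(m^{-2})$. Define

$$\rho(\xi)=\big\langle\tilde\omega\,e^{-m^2|\xi-c|^2/2}\big\rangle .$$

Let $\mathbb E_\xi$ be the average over the phase with weights $\tilde\omega\,e^{-m^2|\xi-c|^2/2}/\rho(\xi)$, and let $G(\xi)=\mathbb E_\xi[a]$. Finally set

$$\Phi(\xi)=\frac{m^2}2\big(Q(0)+\xi^\top(D+I)\xi\big)+\log\frac{\psi ne^{-2b}\rho(\xi)}\chi,\qquad q=b(\beta-1),\qquad w=q-\Phi(\xi).$$

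On $\mathcal B$, the functions $G$, $\log\rho$ and $\Phi$ are $O_m(1)$ in $C^2$. We use $(\xi,w,z)$ as smooth coordinates on $\mathbb R^n$.

**Lemma 3.** *For some $z_0\in(0,1]$, the set $\mathcal K=\{\xi\in\mathcal B,\ |w|\le\eta,\ |z|\le z_0\}$ has the following properties.*

*(a) On $\mathcal K$ we have $|\mu-e^{-w}|\le\eta^2$ and*

$$\dot\xi=-l\xi+e^{-w}G(\xi)+E_1,\qquad \dot w=lb\,(e^{-w}-1+E_2), \tag{12}$$

*where $E_1$, $E_2$ and their differentials in $(\xi,w)$ have norm at most $\eta^2$.*

*(b) $\mathcal K$ is forward invariant, and every trajectory of (1) enters it.*

*(c) Let $(\Delta\xi,\Delta w)$ be the difference of two solutions in $\mathcal K$ with the same $z$, or a solution of the linearized equation along a trajectory in $\mathcal K$ with $\Delta z=0$. Then*

$$\tfrac d{dt}|\Delta w|\le lb\big(-\tfrac12|\Delta w|+\eta^2|\Delta\xi|\big), \tag{13}$$

*and the cone $|\Delta w|\le\eta|\Delta\xi|$ is forward invariant.*

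Here and below, derivatives of norms are right derivatives.

*Proof.* (a) On $\mathcal K$ we have $q=O_m(1)$. For $z=0$, (8) and (11) show that $\mu-e^{-w}$ and $\mathcal G-G$ are as small as we wish in $C^1$. By continuity of $S$ and $S'$, this persists for $|z|\le z_0$ if $z_0$ is small. From (10),

$$\dot w=lb(\mu-1)-l(w+\Phi)-\nabla\Phi\cdot(-l\xi+\mu\mathcal G). \tag{14}$$

The last two terms are $O_m(1)$ in $C^1$, so they contribute only $O_m(1/b)$ to $E_2$.

(b) Along any trajectory, (10) gives

$$\tfrac d{dt}(l|\xi|-A\beta)\le-l\,(l|\xi|-A\beta).$$

So from some time on, $l|\xi|\le A(\beta+1)$ and $|z|\le z_0$. If moreover $\beta\ge2$, then for $b$ large in terms of $m$ and $P$,

$$v_i\le m|p_i|A(\beta+1)/l-b\beta+1\le-3b/2\qquad\text{for all }i .$$

Now $e^{-x}S(x)$ is bounded, $e^by$ is bounded independently of $b$, and $1/\chi=O_m(e^{2b}/n)$. So $\mu$ is at most $e^{-b/2}$ times a constant depending on $m$ and $P$, and hence $\mu\le1$. Thus $\dot\beta\le-l$ whenever $\beta\ge2$. From some time on we therefore have $\beta\le2$ and $\xi\in\mathcal B$.

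For fixed $\xi\in\mathcal B$ and $|z|\le z_0$, $\mu$ decreases with $w$, because $S$ is increasing. By (a), $\mu\le1-\eta/2$ for all $w\ge\eta$, and $\mu\ge1+\eta/2$ for all $w\le-\eta$. Equation (14) reads $\dot w=lb(\mu-1)-lw+O_m(1+\mu)$. For large $b$ it gives

$$\tfrac d{dt}|w|\le-lb\eta/4\qquad\text{whenever }|w|\ge\eta. \tag{15}$$

So the trajectory enters $\mathcal K$. It cannot leave through the faces $|w|=\eta$ or $|z|=z_0$. On the remaining face, $\mu\le2$ gives $\frac d{dt}|\xi|\le-3A+2A<0$.

(c) Inequality (13) follows from (12), using the mean value theorem on the convex set $\mathcal B\times[-\eta,\eta]$ in the case of differences. In the same way, $|\frac d{dt}\Delta\xi|\le O_m(|\Delta\xi|+|\Delta w|)$. At a nonzero boundary point of the cone,

$$\tfrac d{dt}\big(|\Delta w|-\eta|\Delta\xi|\big)\le\big[lb(-\eta/2+\eta^2)+O_m(\eta)\big]|\Delta\xi|<0.\qquad∎$$

#### 4.1.4 The reduced field near the curve and away from it

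By Lemma 3, the variable $\xi$ ends up following approximately the field $f(\xi)=-l\xi+G(\xi)$. Let $r=m^{-1/4}$, and let $\mathcal U\subset\mathcal B$ be the set of points within distance $r$ of the curve $c$.

**Lemma 4.** *(a) The points of $\mathcal U$ are uniquely of the form $\xi=c(\phi)+\xi^\perp$, with $\phi\in\mathbb R/\tau\mathbb Z$, $\xi^\perp\perp\dot c(\phi)$ and $|\xi^\perp|\le r$. Evaluating $c$ and its derivatives at $\phi$ on the right-hand sides,*

$$\nabla\phi=\frac{\dot c}{|\dot c|^2-\xi^\perp\cdot\ddot c},\qquad \mathbb E_\xi[c]=c+O(m^{-2}),$$

$$G(\xi)=\dot c+lc+O(m^{-2}),\qquad \partial_\xi G(\xi)=\frac{(\ddot c+l\dot c)\,\dot c^\top}{|\dot c|^2}+O(r).$$

*(b) On $\mathcal B\setminus\mathcal U$ we have $\operatorname{div}(\rho f)\ge2\rho$.*

*Proof.* (a) Projection on a nearest point of the curve gives one such decomposition. For any such decomposition, let $U(\theta)=|\xi-c(\phi+\theta)|^2-|\xi^\perp|^2$ and $\sigma=|\dot c|^2-\xi^\perp\cdot\ddot c$. Lemma 1 and Taylor's formula give, for $|\theta|\le\tau/2$,

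$$U(\theta)\ge(2\sigma_0-O(r))\theta^2\ge\sigma_0\theta^2,\qquad U(\theta)=\sigma\theta^2+O(|\theta|^3).$$

Thus $c(\phi)$ is the unique nearest point, and $\sigma\ge\sigma_0$. The implicit function theorem applied to $(\xi-c(\phi))\cdot\dot c(\phi)=0$ gives $\nabla\phi$.

Write the phase as $\phi+X/m$, with $|X|\le m\tau/2$. Under $\mathbb E_\xi$, the density of $X$ is proportional to

$$\tilde\omega\,e^{-m^2U(X/m)/2}=e^{-\sigma X^2/2}+O(m^{-1})(1+|X|^3)e^{-\sigma_0X^2/2}.$$

Hence $\mathbb E_\xi X=O(1/m)$, $\mathbb E_\xi X^2=1/\sigma+O(1/m)$ and $\mathbb E_\xi X^4=O(1)$. Furthermore,

$$c(\phi+X/m)=c+\dot c\,\frac Xm+O\Big(\frac{X^2}{m^2}\Big),\qquad a(\phi+X/m)=\dot c+lc+(\ddot c+l\dot c)\frac Xm+O\Big(\frac{1+X^2}{m^2}\Big).$$

Taking expectations gives $\mathbb E_\xi[c]$ and $G$. The last formula follows from $\partial_\xi G=m^2\operatorname{Cov}_\xi(a,c)$ and $\sigma=|\dot c|^2+O(r)$.

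(b) Let $\mathcal N(\theta)=e^{-m^2|\xi-c(\theta)|^2/2}$. Since $\rho f=\langle\tilde\omega\,(a-l\xi)\mathcal N\rangle$,

$$\operatorname{div}(\rho f)=\big\langle\tilde\omega\,\mathcal N\,\big[m^2(l\xi-a)\cdot(\xi-c)-lmd\big]\big\rangle .$$

Here $l\xi-a=l(\xi-c)-\dot c+O(m^{-2})$. The velocity term is a total derivative, $m^2\dot c\cdot(\xi-c)\,\mathcal N=\partial_\theta\mathcal N$. (The same identity underlies flow matching; see Lipman et al., 2023.) Its contribution is therefore $-\langle(\tilde\omega-1)\partial_\theta\mathcal N\rangle=O(\rho)$. Outside $\mathcal U$ we obtain

$$\frac{\operatorname{div}(\rho f)}\rho=lm^2\,\mathbb E_\xi|\xi-c|^2-lmd+O(1)\ge lm^{3/2}-lmd-O(1)\ge2.\qquad∎$$

### 4.2 Main result

**Theorem 2.** *Let $s:\mathbb R\to\mathbb R^d$ be smooth, periodic and nonconstant, with minimal period $\tau$. Let $l,\gamma>0$ and $N\ge1$. There are constants $m_0$ and $A_0$, depending only on $s,l,\gamma,S,\varphi,N$, such that for every $m\ge m_0$, almost surely, the following holds for all $n\ge n_0$, $b\ge b_0(n)$ and $0<\epsilon\le\epsilon_0(n,b)$, where these thresholds may depend on $m$ and on the draw.*

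*Train the network by (4) from $W(0)=0$ with the input (5), for any $\lambda\ge0$ and $T$ satisfying (6). Then the free network (1), with $W=W(T)$, has a periodic solution $v^*$, of period $\tau^*$, with these properties.*

1. ***Replay.*** *We have $|\tau^*-\tau|\le A_0m^{-2}$. For some constant $q_0$ and all $t\in[0,\tau^*]$,*

$$\frac1{\sqrt n}\Big|\tfrac1lWS(v^*(t))+q_0\mathbf 1-(u*\Sigma_\gamma)(t)\Big|\le A_0,\qquad \Big|\tfrac1lRWS(v^*(t))-(h*\Sigma_\gamma)(t)\Big|\le\frac{A_0}{m^2}.$$

2. ***Prediction.*** *The solution started from the cue $v(0)=(\bar v*\Sigma_\gamma)(t_0)$ satisfies, for all $t\ge0$,*

$$\big|R\big[v(t)-(\bar v*\Sigma_\gamma)(t_0+t)\big]\big|\le A_0(1+t)\,m^{-2}.$$

3. ***Exponential stability.*** *The $n-1$ nontrivial Floquet multipliers of $v^*$ have modulus at most $e^{-l\tau}+A_0m^{-1/4}<1$.*

4. ***Almost global attraction.*** *For Lebesgue-almost every $v(0)\in\mathbb R^n$, the solution converges to the orbit of $v^*$.*

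The input to a typical neuron oscillates with amplitude of order $m$, so the first bound in part 1 is a relative error $O(1/m)$. In the second bound, any block with $\varphi(j/m)\ge1/2$ returns a time shift of $s*\Sigma_\gamma$ with error $O(m^{-3/2})$. The exceptional set in part 4 cannot be empty, because (1) has an equilibrium by Brouwer's theorem.

We prove parts 1–3 here, and part 4 in Section 4.3.

**An invariant tube.** Let $\mathcal T=\mathcal K\cap\{\xi\in\mathcal U\}$. In $\mathcal T$, (12) and Lemma 4(a) give

$$\dot\xi=\dot c(\phi)-l\xi^\perp+O(m^{-2}),\qquad \tfrac d{dt}|\xi^\perp|\le-l|\xi^\perp|+O(m^{-2}),\qquad \dot\phi=1+O(|\xi^\perp|+m^{-2}). \tag{16}$$

So $\mathcal T$ is forward invariant. The section $\mathcal T\cap\{\phi=0,\ z=0\}$ is compact and convex in the coordinates $(\xi,w)$. It has a $C^1$ return map into itself, with return time $\tau+O(r)$.

**The return map is a contraction.** Take a solution of the linearized equation with $\Delta z=0$ and $|\Delta\xi(0)|+|\Delta w(0)|=1$. Decompose $\Delta\xi=\alpha\,\dot c(\phi)+\Delta^\perp$, with $\Delta^\perp\perp\dot c(\phi)$. By (12) and Lemma 4(a),

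$$\tfrac d{dt}\Delta\xi=-l\Delta^\perp+\alpha\,\ddot c(\phi)+O(r|\Delta\xi|+|\Delta w|), \tag{17}$$

and by (13),

$$|\Delta w(t)|\le e^{-lbt/2}|\Delta w(0)|+2\eta^2\sup_{[0,t]}|\Delta\xi|. \tag{18}$$

Gronwall's lemma gives $\Delta\xi=O(1)$ during one turn. Since $b\ge m$, both $\int|\Delta w|\,dt$ over the turn and the final value of $|\Delta w|$ are $O(r)$.

Differentiating the decomposition gives

$$\tfrac d{dt}\Delta\xi=\dot\alpha\,\dot c+\alpha\dot\phi\,\ddot c+\tfrac d{dt}\Delta^\perp .$$

Compare this with (17) and take the scalar product with $\Delta^\perp$. As $\dot\phi=1+O(r)$, the terms in $\ddot c$ cancel up to $O(r)$, and

$$\tfrac d{dt}|\Delta^\perp|\le-l|\Delta^\perp|+O(r+|\Delta w|).$$

At the return time, therefore, $|\Delta^\perp|\le e^{-l\tau}+O(r)$.

The differential of the return map is obtained by subtracting from $(\Delta\xi,\Delta w)$ the multiple of the velocity $(\dot\xi,\dot w)$ that cancels the component along $\dot c$. This multiple is $O(1)$, and the normal component of $\dot\xi$ is $O(r)$. The velocity itself solves the linearized equation, with $|\dot w(0)|\le3lb\eta$. So after one turn (18) gives

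$$|\dot w|\le3lb\eta\,e^{-lb\tau/4}+O(\eta^2)=O(\eta). \tag{19}$$

The differential thus has norm at most $e^{-l\tau}+O(r)<1$ for the norm $|\Delta\xi|+|\Delta w|$.

The unique fixed point of the return map defines $v^*$, with $\phi(0)=0$. Its orbit attracts all of $\mathcal T\cap\{z=0\}$. Since $\dot z=-lz$, the remaining multipliers equal $e^{-l\tau^*}$. This proves part 3.

**Accuracy of the replay.** On the periodic orbit, (16) forces $|\xi^\perp|=O(m^{-2})$ and hence $\dot\phi=1+O(m^{-2})$. So $\tau^*=\tau+O(m^{-2})$, and on $[0,\tau^*]$,

$$\xi(t)=c(t)+O(m^{-2}),\qquad \dot\xi(t)=\dot c(t)+O(m^{-2}).$$

Every point of the orbit is the end of a full turn, so (19) holds all along it. From the definition of $\Phi$, $\nabla\Phi=m^2(D\xi+\mathbb E_\xi[c])$. Lemma 4(a) and the last two relations in (7) then give

$$\dot q=\nabla\Phi\cdot\dot\xi+\dot w=m^2(Dc+c)\cdot\dot c+O(1)=O(1).$$

Put $q_0=q(0)$. By the first relation in (7),

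$$v^*+q_0\mathbf 1-\bar v*\Sigma_\gamma=mP\varepsilon_1+\varepsilon_2\mathbf 1,$$

where $\varepsilon_1=O(m^{-2})$ and $\varepsilon_2=O(1)$ in $C^1([0,\tau^*])$. Apply the operator $1+l^{-1}\frac d{dt}$. It sends $v^*$ to $WS(v^*)/l$ and $\bar v*\Sigma_\gamma$ to $u*\Sigma_\gamma$. Part 1 follows from the definition of $R$ and from $\|P\|\le2\sqrt n$, which holds for large $n$ because $P^\top P/n\to I$.

**Prediction from a cue.** The cue has coordinates $\xi=c(t_0)+O(m^{-2})$, $q=0$ and $z=0$, so $w=O_m(1)$. As long as $\xi\in\mathcal B$ and $|w|\ge\eta$, inequality (15) applies, $q$ remains $O_m(1)$, and (8) gives $\mu=O_m(1)$. The trajectory therefore enters $\mathcal K$ within a time $O_m(1/(b\eta))$, during which $\xi$ moves by $O_m(1/(b\eta))$. Both quantities are below $m^{-2}$ for large $b$. From then on (16) gives $\xi(t)=c(t_0+t)+O((1+t)m^{-2})$. Since $Rv=D^{1/2}\xi$ and $R(\bar v*\Sigma_\gamma)\approx D^{1/2}c$, part 2 follows.

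### 4.3 Stability from almost every initial state

We use the following standard fact (Hartman, 1964, Chapter IX): a periodic orbit of a $C^1$ vector field whose nontrivial multipliers lie inside the unit circle attracts a neighbourhood of itself exponentially. The basin of $v^*$ is therefore open. Every trajectory in $\mathcal T$ has a limit point in $\mathcal T\cap\{z=0\}$, and this set lies in the basin. So the basin contains $\mathcal T$.

Let $\mathcal Z$ be the complement of the basin. It is closed and invariant. Every trajectory is in $\mathcal K$ at some integer time, and the flow consists of $C^1$ diffeomorphisms. It therefore suffices to show that $\mathcal Z\cap\mathcal K$ has measure zero.

Rantzer's argument cannot be applied directly with the density $\rho$, since the directions $w$ and $z$ contract volume strongly. We apply it on slices. Fix initial values of $w$ and $z$ with $|w|\le\eta$ and $|z|\le z_0$. Let $\mathcal Z_0\subset\mathcal B$ be the corresponding slice of $\mathcal Z$, and define $\Psi_t:\mathcal B\to\mathcal B$ by $\Psi_t(\xi(0))=\xi(t)$.

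The difference of two trajectories issued from this slice starts in the cone of Lemma 3(c), and so remains there. If their $\xi$ components meet, so do their $w$ components, and the trajectories coincide. Hence $\Psi_t$ is injective. The same argument for the linearized equation shows that the Jacobian matrix $J_t$ of $\Psi_t$ is invertible. Using $|\Delta w|\le\eta|\Delta\xi|$ in the linearization of (12), we get

$$\dot J_tJ_t^{-1}=\partial_\xi f(\xi(t))+O_m(\eta),\qquad \dot\xi=f(\xi)+O(\eta).$$

A trajectory starting in $\mathcal Z_0$ never enters $\mathcal T$. By Lemma 4(b), for $\eta$ small in terms of $m$, it satisfies

$$\frac d{dt}\log\big(\rho(\xi(t))\det J_t\big)=\frac{\operatorname{div}(\rho f)}{\rho}(\xi(t))+O_m(\eta)\ge1 .$$

The change of variables formula now gives, for every $t\ge0$,

$$\int_{\mathcal B}\rho\;\ge\int_{\Psi_t(\mathcal Z_0)}\rho\;=\int_{\mathcal Z_0}(\rho\circ\Psi_t)\det J_t\;\ge e^t\int_{\mathcal Z_0}\rho .$$

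Since $\rho>0$, the slice $\mathcal Z_0$ has measure zero. By Fubini's theorem so does $\mathcal Z\cap\mathcal K$. This proves part 4 and completes the proof of Theorem 2. ∎

## 5 Discussion and conclusion

The rule of Galtier and Wainrib sees the network along a single closed curve, yet in the regime studied here it determines the long-time behaviour of almost every trajectory. The reason is that the constant inhibition is part of the input and is learned with the rest. It returns as a feedback proportional to the network activity. The recurrent current then becomes a normalized average of the stored currents. The leak contracts the directions transverse to the stored curve, while a weighted volume grows everywhere else.

The result also separates the roles of the two time constants. The leak does not limit what can be learned, because the recurrent current undoes the filter $g_l$. Only the STDP window smooths the replay, and it does so without phase lag. Since $s*\Sigma_\gamma-s=\gamma^{-2}\ddot s*\Sigma_\gamma$, taking $\gamma$ large and then $m$ large reproduces the stimulus itself to any accuracy. The same leak serves for learning and for recall, so the hybrid scheme that Galtier and Wainrib use for fast inputs is not needed.

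The theorem has limits. It gives no practical bound on the number of neurons, and the variance of the exponential features in (8) grows very quickly with $m$. It requires firing rates that vanish exponentially under strong inhibition, so it covers the logistic function but not $\tanh$. For $\lambda=0$ it makes no claim about the limit $T\to\infty$ in a fixed network. Storing several stimuli at once, or a non-periodic ergodic stimulus, is also left open.
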